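\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[T1]{fontenc}
\def\R{\mathbb{R}}
\def\v{\varepsilon}
\def\un{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{Minimax rates in the semiparametric contaminated regression model when the proportion and the slope may vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mixture of two linear regressions in which one component is known, while the proportion $p$, the intercept $\alpha$, the slope $\beta$ and the symmetric error law $F$ of the other are unknown. The available results are asymptotic, hold at a fixed parameter with $p\beta\neq0$, and need moments. We construct a minimum contrast estimator with finite-sample bounds that are explicit in $(n,p,\alpha,\beta)$, and we prove matching local minimax lower bounds, with no logarithmic gap. The optimal relative error on $p$ and $\beta$ is $\rho=\{\sqrt n\,p|\beta|(|\alpha|+|\beta|)\}^{-1}$, and it is attained without moments or densities. If $F$ has tail index $r\ne2$, the optimal rate for $F$ is $\rho\{|\beta|+\alpha^2+(p\beta^2)^{r/(2+r)}\}$, and it is attained without knowing $r$. We also obtain the optimal rates for $\alpha$, for the error density in $L_1$, and in the model without symmetry.
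\end{abstract}

\section{Introduction}
Suppose that we observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with
\begin{equation}\label{model}
Y_i=\begin{cases}\v_i^{[0]}&\text{if }U_i=0,\\ \alpha+\beta X_i+\v_i^{[1]}&\text{if }U_i=1.\end{cases}
\end{equation}
The hidden label $U_i$ is Bernoulli with parameter $p$, the error $\v_i^{[0]}$ has a known law $F_0$, the error $\v_i^{[1]}$ has an unknown law $F$, and $U_i,X_i,\v_i^{[0]},\v_i^{[1]}$ are independent. Except in Theorem \ref{nosym}, both laws are symmetric about zero. We identify a law with its cumulative distribution function (cdf), and write $f,f_0$ for the densities when they exist. We put $\theta=(\alpha,\beta)$, $\vartheta=(p,\theta)$, $\|\theta\|=|\alpha|+|\beta|$ and $\theta\odot x=\alpha+\beta x$.

Vandekerkhove \cite{V} introduced this model, motivated by ChIP-chip experiments. His Theorem 3.1 gives the almost sure rates $n^{-1/4+\gamma}$ for $\vartheta$ and $n^{-1/6+\gamma}$ for $F$, and $L_1$ consistency for $f$. It needs smoothness, moments, and a parameter set that avoids $p=0$, $\beta=0$ and the spurious zeros of the contrast. Bordes, Kojadinovic and Vandekerkhove \cite{BKV} then obtained $\sqrt n$-asymptotically normal estimators of $\vartheta$ and $F$ by the method of moments, together with a consistent estimator of $f$. They do not use symmetry, but they need moments of the errors, eight moments of the design, and a fixed parameter with $p\beta\ne0$. This is the closest work to ours. Related semiparametric mixtures of regressions are treated in \cite{HY,MWXY,WHV}.

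These theorems do not say what happens when the second component is rare, or when its line is nearly parallel to the known one. That question has been studied for \emph{parametric} contamination. For the density $(1-\lambda)\phi+\lambda\phi(\cdot-\mu)$ with $\phi$ known, Gadat, Kahn, Marteau and Maugis-Rabusseau \cite{GKMM} show that the optimal relative error is $(\sqrt n\lambda\|\mu\|^2)^{-1}$ up to logarithms; see \cite{DNNH,YNLAH} for other parametric families and for mixtures of experts.

We answer it in the semiparametric model (\ref{model}). Define
\begin{equation}\label{Somega}
S(\vartheta)=p|\beta|\,\|\theta\|,\qquad \omega_r(\vartheta)=|\beta|+\alpha^2+(p\beta^2)^{r/(2+r)},
\end{equation}
and let $\rho=1/(\sqrt nS(\vartheta))$. Take a bounded design and a regular $f_0$, for example Gaussian. Then $p$ can be estimated with small relative error exactly when $\rho$ is small, and in that region the local minimax rates are the following.
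\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\hline
$p$&$\alpha$&$\beta$&$F$ in sup norm&$f$ in $L_1$ ($r>1$)\\
$\rho p$&$\rho(|\alpha|+\beta^2)$&$\rho|\beta|$&$\rho\,\omega_r(\vartheta)$&$\rho\,\omega_r(\vartheta)+(np^2)^{-s/(2s+1)}$\\
\hline
\end{tabular}
\end{center}
Here $r\neq2$ is the tail index of $F$ and $s$ is the smoothness of $f$. One procedure attains all five rates. At a fixed parameter it improves the three parts of the theorem of \cite{V}, and it gives the $\sqrt n$ rates of \cite{BKV} with no moment of the errors or of the design. Our subject is rates: we do not derive limit laws or optimal constants.

Section 2 defines the estimator. Section 3 contains a quantitative identifiability lemma and the main theorems, and Section 4 illustrates the rates. The deviation inequalities and the lower bounds are proved in the appendix, Section 5.

\section{Estimating method}
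Fix $A\ge4$ and let $\Theta=[0,1]\times[-A,A]^2$. The true parameter $\vartheta_*=(p_*,\alpha_*,\beta_*)$ is any point of $\Theta$. We work conditionally on the design, whose values are denoted by $x_1,\dots,x_n$.

\medskip
\noindent{\bf Design condition (D).} There are disjoint index sets $N_0,\dots,N_3$, chosen from the design alone, each with at least $n/A$ elements, such that $|x_i|\le A$ on their union, and $x_l-x_i\ge1/A$ whenever $i\in N_j$, $l\in N_{j+1}$, $j=1,2$.

\medskip
For an iid design, it is enough that the law of $X_1$ has three support points. Indeed, fix three disjoint compact intervals of positive probability, in increasing order. Let $N_j$, $j=1,2,3$, collect the odd indices $i$ with $X_i$ in the $j$th interval, and let $N_0$ collect the even indices with $X_i$ in one of the three. If $A$ is large enough, then almost surely (D) holds for all large $n$.

Write $\langle\cdot\rangle_j$ for the average over $i\in N_j$. For a finite signed measure $\mu$, write $\mu(\psi)=\int\psi\,d\mu$, let $\bar\mu(t)=\int e^{ity}\mu(dy)$, and let $\mu^-$ be the image of $\mu$ under $y\mapsto-y$. Let $\v\sim F$ and $\v_0\sim F_0$, and put $T(y)=P(|\v|>y)$, $T_0(y)=P(|\v_0|>y)$.

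We apply the $\theta$-transformation of \cite{V} in each group separately, and subtract the known component:
$$
\hat\mu_{j,\vartheta}(\psi)=\big\langle\psi(Y_i-\theta\odot x_i)-(1-p)E\psi(\v_0-\theta\odot x_i)\big\rangle_j,\qquad 0\le j\le3 .
$$
This signed measure has mass $p$, and its expectation is
\begin{equation}\label{mu}
\mu_{j,\vartheta}(\psi)=\big\langle p_*E\psi(\v+(\theta_*-\theta)\odot x_i)+(p-p_*)E\psi(\v_0-\theta\odot x_i)\big\rangle_j .
\end{equation}
At $\vartheta_*$ all these measures equal $p_*F$. They are symmetric, which is the property used in \cite{BDV,V}, and they also agree with one another. Both properties are tested by the measures
$$
\hat H_{jk,\vartheta}=\hat\mu_{j,\vartheta}-\hat\mu_{k,\vartheta}^-,\qquad 1\le j,k\le3,
$$
which have mass zero. With $\tau=1/(16A^2)$ and $L>0$, set
$$
d_n(\vartheta)=\int_0^\tau\max_{j,k}\Big|\int e^{ity}\hat H_{jk,\vartheta}(dy)\Big|dt,\qquad
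D_n(\vartheta,L)=\max_{j,k}\int_{-L}^L\big|\hat H_{jk,\vartheta}((-\infty,y])\big|dy .
$$
Let $H_{jk,\vartheta}$, $d$ and $D$ be the same objects built from the $\mu_{j,\vartheta}$. The idea of measuring symmetry through the Fourier transform is taken from \cite{BV}.

The contrast $d_n$ suffices for the Euclidean parameter. The term $D_n$ is added for the sake of $F$. A plug-in estimator of $F$ has an error of order $|\hat p/p_*-1|\,\|F-F_0\|_\infty$, so $\hat p$ has to be more accurate when $F$ is far from $F_0$, and $D_n$ enforces this. The window $L$ is selected from the data. Let $\hat G(y)$ be the proportion of indices in $N_1\cup N_2\cup N_3$ with $|Y_i|>y$, and let
$$
\hat\sigma(L)=1+\int_0^L\Big(\sqrt{\hat G(y)}+\sqrt{T_0(y)}\Big)dy .
$$
This function is positive, nondecreasing and concave, so $\hat\sigma(L)/L^2$ decreases strictly from $\infty$ to $0$. When $p\beta\ne0$, let $\hat L_\vartheta$ be the solution of $\hat\sigma(L)=p|\beta|L^2$. Our estimator is
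\begin{equation}\label{est}
\hat\vartheta=(\hat p,\hat\alpha,\hat\beta)\in\arg\min_{\Theta}\,\mathcal D_n,\qquad
\mathcal D_n(\vartheta)=d_n(\vartheta)+\min\Big\{S(\vartheta),\frac{D_n(\vartheta,\hat L_\vartheta)}{\hat\sigma(\hat L_\vartheta)}\Big\},
\end{equation}
where the second term is zero if $p\beta=0$. Since $\mathcal D_n$ is continuous on the compact set $\Theta$, a measurable minimizer exists.

Finally we use the inversion formula of \cite{V} on the group $N_0$, and symmetrize:
$$
\hat\nu=\frac{\hat\mu_{0,\hat\vartheta}+\hat\mu^-_{0,\hat\vartheta}}{2\hat p},\qquad \hat F(y)=\hat\nu((-\infty,y]),\qquad \hat f=K_b*\hat\nu,\qquad b=(n\hat p^2)^{-1/(2s+1)} .
$$
Here $s\ge2$ is an integer and $K_b=b^{-1}K(\cdot/b)$. The kernel $K$ is even, bounded and supported in $[-1,1]$, has integral one, and its moments of orders $1,\dots,s-1$ vanish. If $\hat p=0$ we take $\hat\nu=F_0$ and $b=1$. Note that $\hat\vartheta$ and $\hat F$ require no knowledge of the tails or of the smoothness of $F$.

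\section{Identifiability and rates of convergence}
Condition (D) is in force for all upper bounds, and $M\ge1$ is a number such that
\begin{equation}\label{conc}
F([-M,M])\ge1/M,\qquad F_0([-M,M])\ge1/M .
\end{equation}
Every pair of laws satisfies (\ref{conc}) for all large $M$. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $A$ and $M$, and on $r,s,K$ where these occur. They never depend on $n$ or $\vartheta_*$.

\subsection{Identifiability}
The next lemma shows that $\vartheta_*$ is the only zero of $d$ when $p_*\beta_*\ne0$, and it measures the growth of $d$ in each coordinate.

\begin{lem}\label{ident}
For all $\vartheta,\vartheta_*\in\Theta$,
\begin{gather}
p_*\|\theta_*\|\,|\beta-\beta_*|+p_*|\beta_*|\,|\alpha-\alpha_*|+|\beta|\,\|\theta_*\|\,|p-p_*|\le Cd(\vartheta),\label{id1}\\
p_*|\alpha-\alpha_*|\le C\big(d(\vartheta)+|p-p_*|\,|\alpha|\big).\label{id2}
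\end{gather}
\end{lem}

\noindent{\sc Proof.} Fix $t\in(0,\tau]$ and let $\kappa=\max_{j,k}|\bar H_{jk,\vartheta}(t)|$. Put $(u,v)=t\theta_*$, $(u',v')=t\theta$, and consider the real numbers
$$a=p_*\bar F(t),\qquad a_0=(p-p_*)\bar F_0(t),\qquad a'=\Re\,\bar\mu_{1,\vartheta}(t).$$
By (\ref{mu}), the function
$$
R(x)=ae^{i(u-u')}e^{i(v-v')x}+a_0e^{-iu'}e^{-iv'x}-a'
$$
has average $\bar\mu_{j,\vartheta}(t)-a'=\bar H_{j1,\vartheta}(t)-\frac12\bar H_{11,\vartheta}(t)$ over the $j$th group, $j=1,2,3$. This average has modulus at most $2\kappa$.

Let $m_l=\sup_{[-A,A]}|R^{(l)}|$, and let $\zeta$ be a complex number of modulus one. The real function $\Re(\zeta R)$ takes its $j$th average at a point of the convex hull of $\{x_i:i\in N_j\}$. These three points are at least $1/A$ apart. By the mean value theorem for divided differences, $|\Re(\zeta R')|\le4A\kappa$ at some point of $[-A,A]$, and $|\Re(\zeta R'')|\le8A^2\kappa$ at some point. As $\zeta$ is arbitrary,
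$$
m_0\le2\kappa+2Am_1,\qquad m_1\le4A\kappa+2Am_2,\qquad m_2\le8A^2\kappa+2Am_3 .
$$
The frequencies $\lambda_1=v-v'$ and $\lambda_2=-v'$ are at most $1/(8A)$ in absolute value, and $R'''=i(\lambda_1+\lambda_2)R''+\lambda_1\lambda_2R'$. Hence $2Am_3\le m_2/2+m_1/(32A)\le9m_2/16+\kappa/8$, and it follows that $m_0+m_1+m_2\le C\kappa$.

Evaluate $e^{i(u'+v'x)}R(x)$ and its first two derivatives at $x=0$. We find that
$$
\Delta_0=a_0+ae^{iu}-a'e^{iu'},\quad \Delta_1=ave^{iu}-a'v'e^{iu'},\quad \Delta_2=av^2e^{iu}-a'v'^2e^{iu'}
$$
are all $O(\kappa)$. We eliminate $a'$ in four ways:
\begin{align}
\Delta_2-v'\Delta_1&=av(v-v')e^{iu},&\Delta_1-v'\Delta_0&=a(v-v')e^{iu}-a_0v',\label{el1}\\
\Im(e^{-iu'}\Delta_1)&=av\sin(u-u'),&\Im(e^{-iu'}\Delta_0)&=a\sin(u-u')-a_0\sin u'.\label{el2}
\end{align}
All angles are at most $1/8$ in absolute value, so each sine is comparable to its argument. The first identity in (\ref{el1}) and the imaginary part of the second give $|a||v-v'|(|u|+|v|)\le C\kappa$. The second then gives $|a_0v'|(|u|+|v|)\le C\kappa$. From (\ref{el2}) we get $|av||u-u'|\le C\kappa$ and $|a||u-u'|\le C(\kappa+|a_0u'|)$.

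Integrating these four bounds over $t\in(0,\tau]$ proves the lemma, provided that $\int_0^\tau t^2|\bar F(t)|dt\ge c$, and likewise for $F_0$. With $\lambda=\min(\tau,1/M)$, Fej\'er's identity and (\ref{conc}) give
$$
2\int_0^\tau|\bar F|\ge\int_{-\lambda}^\lambda\Big(1-\frac{|t|}\lambda\Big)\bar F(t)dt=\lambda E\Big(\frac{\sin(\lambda\v/2)}{\lambda\v/2}\Big)^2\ge\frac\lambda{2M}=:4\gamma .
$$
Since $|\bar F|\le1$, we have $\int_\gamma^\tau|\bar F|\ge\gamma$, so $\int_0^\tau t^2|\bar F|\ge\gamma^3$. The same argument applies to $F_0$.\hfill$\square$

\subsection{Assumptions and main results}
The following conditions are used only for the functional parameters.

\medskip
\noindent{\bf Regularity conditions (R).}
\begin{enumerate}[i)]
\item The densities $f$ and $f_0$ exist and are $M$-Lipschitz.
\item The densities exist, and the weak derivatives $f''$, $f_0''$, $f^{(s)}$ have $L_1$ norm at most $M$.
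\end{enumerate}
\noindent{\bf Tail condition (T).} We have $\int_0^\infty\sqrt{T_0}\le M$ and $T(y)\le My^{-r}$ for $y\ge1$, where $r\in[0,\infty)\setminus\{2\}$. For $r=0$ this places no restriction on $F$.

\medskip
Let $\mathcal W_1$ be the class of indicators of the intervals $[-y,y]$, $0\le y\le\infty$, and let $\mathcal W_2$ be the class of even Borel functions bounded by one. The next lemma bounds the bias of the plug-in step.

\begin{lem}\label{shape}
Assume (R) i) and take $\mathcal W=\mathcal W_1$, or assume (R) ii) and take $\mathcal W=\mathcal W_2$. Suppose that $p_*\beta_*\neq0$, $|p-p_*|\le\varrho p_*$ and $\|\theta-\theta_*\|\le\varrho\|\theta_*\|$, with $\varrho\le1/2$. Then, for all $L>0$,
$$
\sup_{w\in\mathcal W}\Big|\frac{\mu_{0,\vartheta}(w)}p-F(w)\Big|\le C\min\Big\{\varrho,\ \frac{D(\vartheta,L)}{p_*\|\theta_*\|}+\varrho\big(\|\theta_*\|^2+T(L)+T_0(L)\big)\Big\}.
$$
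\end{lem}

\noindent{\sc Proof.} For $w\in\mathcal W$, the function $x\mapsto Ew(\v+x)$ is even. Its increment from $0$ to $x$ is therefore half a second difference, and (R) gives
\begin{equation}\label{second}
|Ew(\v+x)-F(w)|\le Mx^2,\qquad |Ew(\v_0+x)-F_0(w)|\le Mx^2 .
\end{equation}
Put $q=p-p_*$. By (\ref{mu}) and (\ref{second}),
\begin{equation}\label{bias}
\mu_{0,\vartheta}(w)=pF(w)-q\big(F(w)-F_0(w)\big)+O(\varrho p_*\|\theta_*\|^2).
\end{equation}
This proves the bound $C\varrho$. It remains to bound the middle term more finely.

The function $w_L=w\un_{[-L,L]}$ belongs to $\mathcal W$, and $\psi(y)=\int_0^yw_L$ is odd and bounded. Integrating (\ref{second}) gives $E\psi(\v+x)=xF(w_L)+O(|x|^3)$, and similarly for $\v_0$. By (D), we can choose $j\in\{1,2\}$ such that $|\theta\odot\langle x_i\rangle_j|\ge c\|\theta\|\ge c\|\theta_*\|/2$. Set
$$
a_1=p_*(\theta_*-\theta)\odot\langle x_i\rangle_j,\qquad a_2=q\,\theta\odot\langle x_i\rangle_j .
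$$
Both numbers are $O(\varrho p_*\|\theta_*\|)$, and (\ref{mu}) yields
\begin{equation}\label{lin}
\mu_{j,\vartheta}(\psi)=a_1F(w_L)-a_2F_0(w_L)+O(\varrho p_*\|\theta_*\|^3).
\end{equation}
Since $\psi$ is odd and $H_{jj,\vartheta}$ has mass zero, Fubini's theorem gives
$$2\mu_{j,\vartheta}(\psi)=H_{jj,\vartheta}(\psi)=-\int w_L(y)H_{jj,\vartheta}((-\infty,y])\,dy,$$
which is at most $D(\vartheta,L)$ in absolute value. Replacing $w_L$ by $w$ in (\ref{lin}), we obtain
$$
|a_1F(w)-a_2F_0(w)|\le\mathcal E:=D(\vartheta,L)+C\varrho p_*\|\theta_*\|\big(\|\theta_*\|^2+T(L)+T_0(L)\big).
$$
The choice $w=1$ gives $|a_1-a_2|\le\mathcal E$. Hence $|a_2|\,|F(w)-F_0(w)|\le2\mathcal E$ for every $w\in\mathcal W$. As $|a_2|\ge c|q|\,\|\theta_*\|$, the result follows from (\ref{bias}).\hfill$\square$

\begin{thm}\label{main}
Assume (D) and (\ref{conc}). Let $\vartheta_*\in\Theta$, $z\ge1$, $\delta=\sqrt{z/n}$ and $\rho=\delta/S(\vartheta_*)\in(0,\infty]$. With probability at least $1-Ce^{-z}$, the following statements hold.
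\begin{enumerate}[i)]
\item We have $p_*\|\theta_*\|\,|\hat\beta-\beta_*|+p_*|\beta_*|\,|\hat\alpha-\alpha_*|\le C\delta$. If $\rho\le c$, then
$$
|\hat p-p_*|\le C\rho p_*,\qquad|\hat\alpha-\alpha_*|\le C\rho(|\alpha_*|+\beta_*^2),\qquad|\hat\beta-\beta_*|\le C\rho|\beta_*| .
$$
\item If $\rho\le c$, and (R) ii) and (T) hold with $r>1$, then
$$
\|\hat f-f\|_{L_1}\le C\big\{\rho\,\omega_r(\vartheta_*)+(np_*^2)^{-s/(2s+1)}\big\}.
$$
\item If $\rho\le c$ and (R) i) holds, then $\|\hat F-F\|_\infty\le C\rho$. If (T) also holds, then
$$
\|\hat F-F\|_\infty\le C\rho\,\omega_r(\vartheta_*).
$$
\end{enumerate}
\end{thm}

\noindent{\it Comment.} Fix $\vartheta_*$ with $p_*\beta_*\ne0$ and an iid design with at least three support points. Taking $z$ constant, and then $z=2\log n$ with the Borel--Cantelli lemma, we see that $\hat\vartheta-\vartheta_*$ is $O_P(n^{-1/2})$ and $O_{a.s.}(\sqrt{\log n/n})$ for arbitrary symmetric $F$ and $F_0$. The same holds for $\|\hat F-F\|_\infty$ when the densities are Lipschitz. The regularity conditions of \cite{V} imply ours with $s=2$ and $r=3$, and then $\|\hat f-f\|_{L_1}=O_{a.s.}(n^{-2/5})$. Moreover, $\hat\beta$ remains $\sqrt n$-consistent at $\beta_*=0$ if $p_*\alpha_*\ne0$, a case excluded in \cite{V,BKV}.

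\medskip
\noindent{\sc Proof.} Let
$$\sigma(L)=1+\int_0^L\big(\sqrt{p_*T(y)}+\sqrt{T_0(y)}\big)dy.$$
We show in Section \ref{dev} that, for each fixed $L>0$, the following hold with probability at least $1-Ce^{-z}$:
\begin{gather}
\sup_\Theta|d_n-d|\le C\delta,\label{d1}\\
\sup_{\vartheta\in\Theta,\ L'\le L}|D_n(\vartheta,L')-D(\vartheta,L')|\le C\big(\delta\sigma(L)+\delta^2L\big),\label{d2}\\
\sigma(L)/C-C\delta L\le\hat\sigma(L)\le C\sigma(L)+C\delta L.\label{d3}
\end{gather}
We use (\ref{d2}) and (\ref{d3}) at one deterministic value of $L$ each. The resulting event depends only on the groups $N_1,N_2,N_3$.

\smallskip
i) Suppose first that $\rho\le c$. The constants below do not depend on the threshold $c$, which is chosen small in terms of them. Put $u_*=p_*|\beta_*|$, and define $L_*$ by $\sigma(L_*)=u_*L_*^2$. Then $L_*\ge A^{-1/2}$, so
\begin{equation}\label{small}
\delta L_*=\rho\|\theta_*\|\sigma(L_*)/L_*\le C\rho\,\sigma(L_*).
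\end{equation}
By (\ref{d3}) at $L_*$, it follows that $\sigma(L_*)/C_1\le\hat\sigma(L_*)\le C_1\sigma(L_*)$ for a constant $C_1\ge1$.

Concavity gives $\hat\sigma(\lambda L)\le\lambda\hat\sigma(L)$ for $\lambda\ge1$, and the same is true of $\sigma$. With $C_2=4C_1$, the ratio $\hat\sigma(L)/L^2$ is thus at most $u_*/4$ at $L=C_2L_*$, and at least $4u_*$ at $L=L_*/C_2$. We now use (\ref{d2}) at $C_2L_*$ together with (\ref{small}). For every $\vartheta$ with $u_*/4\le p|\beta|\le4u_*$, we obtain
\begin{equation}\label{window}
\frac{L_*}{C_2}\le\hat L_\vartheta\le C_2L_*,\qquad\hat\sigma(\hat L_\vartheta)\asymp\sigma(\hat L_\vartheta)\asymp\sigma(L_*),\qquad|(D_n-D)(\vartheta,\hat L_\vartheta)|\le C\delta\sigma(L_*).
\end{equation}
Since $d$ and $D$ vanish at $\vartheta_*$, (\ref{d1}) and (\ref{window}) imply
\begin{equation}\label{basic}
\mathcal D_n(\hat\vartheta)\le\mathcal D_n(\vartheta_*)\le C\delta,\qquad\text{and hence}\qquad d(\hat\vartheta)\le C\delta .
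\end{equation}
Now (\ref{id1}) gives the first claim, that is, $|\hat\beta-\beta_*|\le C\rho|\beta_*|$ and $|\hat\alpha-\alpha_*|\le C\rho\|\theta_*\|$. In particular $|\hat\beta|\ge|\beta_*|/2$, and the third term of (\ref{id1}) gives $|\hat p-p_*|\le C\rho p_*$. By (\ref{id2}),
$$
|\hat\alpha-\alpha_*|\le C\rho\big(|\beta_*|\,\|\theta_*\|+|\alpha_*|+|\hat\alpha-\alpha_*|\big).
$$
Absorbing the last term into the left side proves the bound on $\hat\alpha$.

If $\rho>c$, then $S(\vartheta_*)\le\delta/c$. In that case (\ref{basic}) follows directly from (\ref{est}) and (\ref{d1}), and (\ref{id1}) again gives the first claim.

\smallskip
\noindent{\it The bias in ii) and iii).} Let $\rho\le c$. By i), the hypotheses of Lemma \ref{shape} hold at $\hat\vartheta$ with $\varrho=C\rho$, and (\ref{window}) applies to $\hat\vartheta$. Also $S(\hat\vartheta)\ge S(\vartheta_*)/8=\delta/(8\rho)$, which exceeds the bound $C\delta$ in (\ref{basic}) when $c$ is small. So the minimum in $\mathcal D_n(\hat\vartheta)$ is attained by its second argument. Writing $\hat L=\hat L_{\hat\vartheta}$, we get $D(\hat\vartheta,\hat L)\le C\delta\sigma(L_*)$.

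Put $\Lambda=|\beta_*|\sigma(L_*)=p_*\beta_*^2L_*^2$, and note that $\Lambda\ge|\beta_*|$. Since $T$ and $T_0$ are nonincreasing,
$$
T(\hat L)+T_0(\hat L)\le\frac{2\sigma(\hat L)^2}{p_*\hat L^2}\le\frac{C\sigma(L_*)^2}{p_*L_*^2}=C\Lambda .
$$
As $\delta\sigma(L_*)/(p_*\|\theta_*\|)=\rho\Lambda$, Lemma \ref{shape} gives
\begin{equation}\label{biasfinal}
\sup_{w\in\mathcal W}|\mu_{0,\hat\vartheta}(w)/\hat p-F(w)|\le C\rho\min\{1,\alpha_*^2+\Lambda\}.
\end{equation}
Under (T) we have $\alpha_*^2+\Lambda\le C\omega_r(\vartheta_*)$. Indeed, if $r>2$ then $\sigma\le C$. If $r<2$ then $\sigma(L)\le C(1+\sqrt{p_*}L^{1-r/2})$, so that either $\sigma(L_*)\le2C$ or $u_*L_*^2\le2C\sqrt{p_*}L_*^{1-r/2}$. The first alternative gives $\Lambda\le2C|\beta_*|$. The second gives $L_*\le C(p_*\beta_*^2)^{-1/(2+r)}$, that is, $\Lambda\le C(p_*\beta_*^2)^{r/(2+r)}$.

For the stochastic errors we condition on the groups $N_1,N_2,N_3$. This fixes $\hat\vartheta$ and $b$. We shall use that
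\begin{equation}\label{negl}
\delta/\hat p\le2\rho|\beta_*|\,\|\theta_*\|\le C\rho|\beta_*| .
\end{equation}
For $c$ small, this also shows that $n\hat p^2\ge1$, so $b\le1$.

\smallskip
ii) Let $\nu$ be the conditional expectation of $\hat\nu$. The measure $\nu-F$ is symmetric, so its total variation norm is the left side of (\ref{biasfinal}) with $\mathcal W=\mathcal W_2$. We have
$$
\|\hat f-f\|_{L_1}\le Z/\hat p+\|K\|_{L_1}\|\nu-F\|_{TV}+\|K_b*f-f\|_{L_1},\qquad Z=\|K_b*(\hat\mu_{0,\hat\vartheta}-\mu_{0,\hat\vartheta})\|_{L_1}.
$$
The last term is at most $Cb^s$ by Taylor's formula. Fix $1<\gamma<\min(r,2)$. By (T), the variables $Y_i-\hat\theta\odot x_i$, $i\in N_0$, have absolute moments of order $\gamma$ bounded by $C$. Two applications of the Cauchy--Schwarz inequality give
$$
EZ\le\Big(\int\frac{dy}{(1+|y|)^{\gamma}}\Big)^{1/2}\Big(\frac An\int(1+|y|)^\gamma\big\langle EK_b(y-Y_i+\hat\theta\odot x_i)^2\big\rangle_0\,dy\Big)^{1/2}\le\frac C{\sqrt{nb}} .
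$$
Changing one observation changes $Z$ by at most $C/n$. By McDiarmid's inequality, $Z\le EZ+C\delta$ with probability at least $1-e^{-z}$. The choice of $b$, the relation $\hat p\asymp p_*$ and (\ref{negl}) complete the proof of ii).

\smallskip
iii) Both $\hat\nu$ and $F$ are symmetric with mass one, so $\|\hat F-F\|_\infty\le\sup_{\mathcal W_1}|\hat\nu(w)-F(w)|$. By inequality (\ref{vc}) of the appendix, $\sup_{\mathcal W_1}|(\hat\mu_{0,\hat\vartheta}-\mu_{0,\hat\vartheta})(w)|\le C\delta$ with probability at least $1-e^{-z}$. We conclude with (\ref{biasfinal}) and (\ref{negl}).\hfill$\square$

\medskip
None of these rates can be improved, even when the parameter is known in advance to lie in the neighborhood
$$
V(\vartheta)=\big\{\vartheta'\in\Theta:\ |p'-p|\le p/2,\ \ |\alpha'-\alpha|\le(|\alpha|+\beta^2)/2,\ \ |\beta'-\beta|\le|\beta|/2\big\}
$$
of a given $\vartheta$. On this set each rate in Theorem \ref{main} varies by at most a constant factor. We need the following condition, which Gaussian and logistic densities satisfy.

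\medskip
\noindent{\bf Lower bound condition (L).} The even density $f_0$ is positive and of class $C^s$, with $f_0^{(s)}\in L_1$, $\int_0^\infty\sqrt{T_0}<\infty$, $\sup_{y\ge1}y^rT_0(y)<\infty$, and
$$
\sup_{|a|\le3A^2}\int\frac{f_0'(y+a)^2+f_0''(y+a)^2}{f_0(y)}\,dy<\infty .
$$

\begin{thm}\label{lower}
Assume (L), and that $|x_i|\le A$ for all $i$. Let $\mathcal F$ be the class of symmetric laws $F$ satisfying (\ref{conc}), (R) and (T), where $M$ is large enough in terms of $(A,f_0,r,s)$. There are $c,c'>0$, depending only on $(A,f_0,r,s)$, with the following property. Let $\vartheta\in\Theta$ satisfy $p\beta\neq0$ and $p\le1-1/A$, and put $\rho=1/(\sqrt nS(\vartheta))$. If $\rho\le c$, then
$$
\inf\ \sup_{\vartheta_*\in V(\vartheta),\,F\in\mathcal F}P(\ell\ge c'\mathcal R)\ge c',
$$
where the infimum is over all estimators and $(\ell,\mathcal R)$ is any of the pairs
\begin{gather*}
\big(|\tilde p-p_*|,\ \rho p\big),\qquad\big(|\tilde\alpha-\alpha_*|,\ \rho(|\alpha|+\beta^2)\big),\qquad\big(|\tilde\beta-\beta_*|,\ \rho|\beta|\big),\\
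\big(\|\tilde f-f\|_{L_1},\ \rho\,\omega_r(\vartheta)+(np^2)^{-s/(2s+1)}\big),\qquad\big(\|\tilde F-F\|_\infty,\ \rho\,\omega_r(\vartheta)\big).
\end{gather*}
If $\rho>c$, the same inequality holds for the pair $(|\tilde p-p_*|,\ p)$.
\end{thm}

The proof is in Section \ref{low}. The last assertion shows that the restriction $\rho\le c$ in Theorem \ref{main} is the natural one: outside this region, the relative error on $p$ cannot be made small.

We finally drop the symmetry of $F$ and $F_0$. Without symmetry or moments the intercept has no canonical meaning, so we absorb it into $F$ and set $\alpha_*=0$. In the estimator we minimize over $[0,1]\times\{0\}\times[-A,A]$ and remove the reflections: $\hat H_{jk,\vartheta}=\hat\mu_{j,\vartheta}-\hat\mu_{k,\vartheta}$ and $\hat\nu=\hat\mu_{0,\hat\vartheta}/\hat p$.

\begin{thm}\label{nosym}
For this estimator, Theorem \ref{main} holds with $\alpha_*=0$, and so with $\rho=\delta/(p_*\beta_*^2)$, without any symmetry assumption. Under the assumptions of Theorem \ref{lower}, the resulting rates for $p,\beta,f,F$ are optimal.
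\end{thm}

\noindent{\sc Proof.} In Lemma \ref{ident}, take the complex number $a'=\bar\mu_{1,\vartheta}(t)$. The averages of $R$ are then $\bar H_{j1,\vartheta}(t)$, and the $\Delta_l$ are still $O(\kappa)$. Since $u=u'=0$, the identities (\ref{el1}) give $|av(v-v')|+|a_0vv'|\le C\kappa$ without taking imaginary parts. This proves (\ref{id1}).

In Lemma \ref{shape}, let $\mathcal W_1$ consist of the indicators of all intervals, and $\mathcal W_2$ of all Borel functions bounded by one. Condition (R) i) bounds the two densities, and (R) ii) bounds the $L_1$ norms of their first derivatives. So (\ref{second}) holds with $C|x|$ in place of $Mx^2$, and the remainder in (\ref{bias}) is $O(\varrho p_*|\beta_*|)$. Put $\xi=\langle x_i\rangle_2-\langle x_i\rangle_1\in[1/A,2A]$, $a_1=p_*(\beta_*-\beta)\xi$ and $a_2=q\beta\xi$. The terms $E\psi(\v)$ and $E\psi(\v_0)$ cancel between the two groups, and (\ref{lin}) becomes
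$$
H_{21,\vartheta}(\psi)=a_1F(w_L)-a_2F_0(w_L)+O(\varrho p_*\beta_*^2).
$$
The lemma follows as before, with $|\beta_*|$ in place of $\|\theta_*\|^2$. Since $|\beta_*|\le\Lambda$, (\ref{biasfinal}) is unchanged. The enlarged classes control the sup norm and the total variation norm directly, so the rest of the proof of Theorem \ref{main} applies.

When $\alpha=0$, the hypotheses built in Section \ref{low} for $p,\beta,f,F$ all have zero intercept. The lower bounds therefore hold in the present model.\hfill$\square$

\section{Examples}
Let $f_0$ be Gaussian, let the design be bounded and satisfy (D), and take $p=1/2$ and a small $\beta>0$ with $\rho\le c$. The table gives the order of $\sqrt n$ times the local minimax error.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccccc}
\hline
&$p$&$\alpha$&$\beta$&$F$, $r>2$&$F$, $r=1$&$F$, $r=0$\\
\hline
$\alpha=0$&$\beta^{-2}$&$1$&$\beta^{-1}$&$\beta^{-1}$&$\beta^{-4/3}$&$\beta^{-2}$\\
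$\alpha=\sqrt\beta$&$\beta^{-3/2}$&$\beta^{-1}$&$\beta^{-1/2}$&$\beta^{-1/2}$&$\beta^{-5/6}$&$\beta^{-3/2}$\\
$\alpha=1$&$\beta^{-1}$&$\beta^{-1}$&$1$&$\beta^{-1}$&$\beta^{-1}$&$\beta^{-1}$\\
\hline
\end{tabular}
\end{center}
The tails of $F$ have no effect on the Euclidean rates, but they do affect the rate for $F$ when $r<2$. When $\theta$ is small and $r>0$, the law $F$ is estimated much more accurately than $p$, although $\hat F$ is obtained by dividing by $\hat p$. A comparison with Theorem \ref{nosym} shows that symmetry improves the rates for $p$ and $\beta$ by the factor $|\beta|/\|\theta\|$.

\section{Appendix}
\subsection{\it Deviation inequalities}\label{dev}
We prove (\ref{d1})--(\ref{d3}). Symmetry is not used here. Let $m=2z$ and let $\|\cdot\|_m$ be the $L^m(P)$ norm. By Markov's inequality, $|Z|\le e\|Z\|_m$ with probability at least $1-e^{-z}$, so moment bounds suffice. We use three standard facts.

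First, by Hoeffding's inequality, an average of at least $n/A$ independent centered variables bounded by $a$ has $L^m$ norm at most $Ca\delta$.

Second, if $J$ is a sum of independent Bernoulli variables, Bernstein's inequality gives $P(|\sqrt J-\sqrt{EJ}|>u)\le2e^{-u^2/3}$. Hence
\begin{equation}\label{root}
\|\sqrt J-\sqrt{EJ}\|_m\le C\sqrt m .
\end{equation}

Third, let $Z_i$ be finitely many independent points, let $\mathcal C$ be a countable class of sets of bounded Vapnik--Chervonenkis dimension, and let $J$ be the number of points in the union of $\mathcal C$. Then
\begin{equation}\label{vc}
\Big\|\sup_{I\in\mathcal C}\Big|\sum_i\big(\un_I(Z_i)-P(Z_i\in I)\big)\Big|\Big\|_m\le C\sqrt m\,\|\sqrt J\|_m .
\end{equation}
Indeed, after symmetrization and conditionally on the points, the supremum is that of a Rademacher process on $J$ points, whose sub-Gaussian norm is at most $C\sqrt J$; see \cite[Lemmas 2.3.6 and 2.2.7, Theorems 2.2.4 and 2.6.4]{VW}.

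The measure $\hat\mu_{j,\vartheta}-\mu_{j,\vartheta}$ is the centered empirical measure of the $Y_l-\theta\odot x_l$, $l\in N_j$. Put $\xi_l(t)=e^{itY_l}-Ee^{itY_l}$ and expand $e^{-it\beta x_l}$ in a power series. Uniformly in $\vartheta$, the Fourier transform of this measure at $t\in[0,\tau]$ is bounded by
$$
\sum_{k\ge0}\frac{(\tau A)^k}{k!}\big|\langle x_l^k\xi_l(t)\rangle_j\big| .
$$
This sum has $L^m$ norm at most $Ce^{\tau A^2}\delta$. Minkowski's inequality in $t$ gives (\ref{d1}).

Next, let $B=3A^2$, so that $|\theta\odot x_i|<B$ in all groups. The function $G=E\hat G$ equals one on the negative axis and satisfies $p_*T(y+B)\le G(y)\le T_0(y)+p_*T(y-B)$. It follows that, uniformly in $L$,
\begin{equation}\label{compare}
1+\int_0^L\big(\sqrt G+\sqrt{T_0}\big)\asymp\sigma(L).
\end{equation}
By (\ref{root}), $\|\sqrt{\hat G(y)}-\sqrt{G(y)}\|_m\le C\delta$ for each $y$. Integrating over $[0,L]$ proves (\ref{d3}).

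Finally, fix $y$. If $y\ge0$, consider the events $\{Y_i-\theta\odot x_i>y\}$, and if $y<0$, the events $\{Y_i-\theta\odot x_i\le y\}$. They are defined by half-planes, and each implies $|Y_i|>|y|-B$. By (\ref{vc}) and (\ref{root}), for $j=1,2,3$,
$$
\Big\|\sup_\theta\big|(\hat\mu_{j,\vartheta}-\mu_{j,\vartheta})((-\infty,y])\big|\Big\|_m\le C\big(\delta\sqrt{G(|y|-B)}+\delta^2\big),
$$
where $\theta$ ranges over the rational points of $[-A,A]^2$. By (\ref{compare}), the integral of the right side over $[-L,L]$ is at most $C(\delta\sigma(L)+\delta^2L)$. The $L_1[-L,L]$ norm of the cdf of $\hat\mu_{j,\vartheta}-\mu_{j,\vartheta}$ is continuous in $\theta$, so rational $\theta$ suffice. This norm is unchanged by reflection, because the measure has mass zero. This proves (\ref{d2}).\hfill$\square$

\subsection{\it Proof of Theorem \ref{lower}}\label{low}
In this section constants depend on $(A,f_0,r,s)$. Let $g_x$ be the density of $Y$ given $X=x$. Put $h(g,g')=\|\sqrt g-\sqrt{g'}\|_{L_2}$ and $\|g\|_\circ^2=\int g^2/f_0$. Since $1-p\ge1/A$,
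\begin{equation}\label{chi}
h(g,g')\le\sqrt A\,\|g-g'\|_\circ\qquad\text{whenever }g\ge(1-p)f_0 .
\end{equation}
We use Le Cam's two-point method \cite[Chapter 2]{T}. If two hypotheses satisfy $h(g_x,g'_x)\le1/(2\sqrt n)$ for all $|x|\le A$, the two laws of the sample are at total variation distance at most $1/2$. Under one of them, any estimator then errs by at least half the distance between the two targets, with probability at least $1/4$.

\medskip
\noindent{\it A family of pairs.} Let $k=\lceil C_0/\min(\rho,c)\rceil$, with $c\le1$ and $C_0\ge A$ large. Put $\lambda=k/(k+1)$ and $\gamma=\alpha/(k+1)$. Let $\pi$ be the uniform law on the points $(2j-k-1)\gamma$, $1\le j\le k$, and $\pi'$ the uniform law on the points $(2j-k)\gamma$, $0\le j\le k$. Set $Q=F_0*\pi$ and $Q'=F_0*\pi'$. Fix a smooth even function $\chi$, supported in $[-1,1]$, with $\int\chi^2=1$, and let $W_L$ have density $\chi(y/L)^2/L$. For $0\le\eta\le1/2$, we compare $(p,\theta,F)$ with $(p',\theta',F')$, where
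\begin{gather*}
p'=p+p(1-\eta)/k,\qquad\theta'=\lambda\theta,\qquad\eta'=\eta p/p',\\
F=(1-\eta)Q+\eta W_L,\qquad F'=(1-\eta')Q'+\eta'W_L .
\end{gather*}
Note that $\vartheta'\in V(\vartheta)$. For $\beta=\eta=0$ the two hypotheses give the same law. The case $k=1$ of that identity is a non-identifiability example of the kind found in \cite{BDV}, and it corresponds to the spurious solution $(2p,\theta/2)$ of \cite{V}.

As $\pi$ is supported in $[-A,A]$, there is a constant $L_0\ge1$ such that $\|W_L-Q\|_\infty\ge1/4$ for all $L\ge L_0$. We use three choices of $(\eta,L)$:
\begin{enumerate}[(a)]
\item $\eta=0$ and $L=L_0$;
\item $\eta=|\beta|/(2A)$ and $L=L_0$;
\item if $r<2$, $\eta=(p\beta^2)^{r/(2+r)}/(2A)$ and $L=L_0\max\{1,(p\beta^2)^{-1/(2+r)}\}$.
\end{enumerate}
In each case $\eta'\le\eta\le1/2$, $L\ge1$ and $\eta L^r\le L_0^r$. Hence $F,F'\in\mathcal F$ when $M$ is large.

\medskip
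\noindent{\it The two laws are close.} Write $g_x=g_{x,1}+g_{x,2}$, where $g_{x,2}$ is the contribution of $W_L$, and split $g'_x$ in the same way. Since $p'(1-\eta')=p(1-\eta)(k+1)/k$, we have $g_{x,1}-g'_{x,1}=k^{-1}p(1-\eta)\Gamma(\cdot,\beta x)$, where
$$
\Gamma(y,v)=f_0(y)+\sum_{j=1}^kf_0(y-2j\gamma-v)-\sum_{j=0}^kf_0(y-2j\gamma-\lambda v).
$$
Now $\Gamma(y,0)=0$, and
\begin{align*}
\partial_v\Gamma(y,v)={}&\sum_{j=1}^k\big\{f_0'(y-2j\gamma-\lambda v)-f_0'(y-2j\gamma-v)\big\}\\
&+\frac1{k+1}\sum_{j=1}^k\big\{f_0'(y-\lambda v)-f_0'(y-2j\gamma-\lambda v)\big\}.
\end{align*}
For $|v|\le A^2$ all shifts are at most $3A^2$, and (L) gives $\|\partial_v\Gamma(\cdot,v)\|_\circ\le C(|v|+|\alpha|)$. Therefore
$$\|g_{x,1}-g'_{x,1}\|_\circ\le CS(\vartheta)/k .$$
The functions $g_{x,2}$ and $g'_{x,2}$ have the same mass $p\eta$, and they differ by a translation of size at most $C\|\theta\|/k$. In case (a) they vanish. In case (b), $f_0$ is bounded below on their supports, so $\|g_{x,2}-g'_{x,2}\|_\circ\le Cp\eta\|\theta\|/k\le CS(\vartheta)/k$. In case (c) we have $p\eta/L^2\le p^2\beta^2$, so
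$$
h(g_{x,2},g'_{x,2})\le C\sqrt{p\eta}\,\|\theta\|/(kL)\le CS(\vartheta)/k,
$$
and we use $h^2(g_x,g_x')\le h^2(g_{x,1},g'_{x,1})+h^2(g_{x,2},g'_{x,2})$. By (\ref{chi}), in all three cases $h(g_x,g'_x)\le CS(\vartheta)/k\le C/(C_0\sqrt n)$. This is at most $1/(2\sqrt n)$ when $C_0$ is large.

\medskip
\noindent{\it Euclidean parameters.} Choice (a) separates $p$, $\alpha$ and $\beta$ by $p/k$, $|\alpha|/(k+1)$ and $|\beta|/(k+1)$. This proves the claims for $p$ and $\beta$, including the one for $\rho>c$. From now on $\rho\le c$, so that $1/k\asymp\rho$, and we have the lower bound $\rho|\alpha|$ for the intercept.

Next keep $p$, $\beta$ and $F=F_0$ fixed, and move $\alpha$ inside $[-A,A]$ by $c_1/(\sqrt np)=c_1\rho|\beta|\,\|\theta\|$. For $c_1$ small, the new parameter lies in $V(\vartheta)$, and (L) and (\ref{chi}) give $h\le1/(2\sqrt n)$. This yields the lower bound $\rho\beta^2$.

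\medskip
\noindent{\it The cdf.} We first show that
\begin{equation}\label{QQ}
\|Q-Q'\|_\infty\asymp\alpha^2/k .
\end{equation}
Let $B_a$ be the uniform law on $\{-a,a\}$. Comparing masses shows that $\pi'=\lambda\,\pi*B_\gamma+(1-\lambda)B_{k\gamma}$. Both laws on the right dominate $\pi$ in the convex order, so $\pi'$ does too. The variances of $\pi'$ and $\pi$ differ by $v_k=\gamma^2(2k+1)/3\asymp\alpha^2/k$. For every $C^2$ function $\Psi$, we deduce that
$$
\frac{v_k}2\inf_{[-A,A]}\Psi''\le(\pi'-\pi)(\Psi)\le\frac{v_k}2\sup_{[-A,A]}\Psi'' .
$$
The choice $\Psi=F_0(y-\cdot)$ gives the upper bound in (\ref{QQ}), because $\|f_0'\|_\infty\le\|f_0''\|_{L_1}\le\|f_0''\|_\circ$. For the lower bound, let $\psi$ be smooth, compactly supported and equal to $y^2$ on $[-1,1]$, and take $\Psi(a)=E\psi((\v_0+a)/L_1)$. If the constant $L_1$ is large, then $\Psi''\ge L_1^{-2}$ on $[-A,A]$. Integration by parts gives $(\pi'-\pi)(\Psi)\le\|\psi'\|_{L_1}\|Q-Q'\|_\infty$, and (\ref{QQ}) follows.

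Now $F-F'=(\eta-\eta')(W_L-Q)+(1-\eta')(Q-Q')$, and $\eta-\eta'\ge\eta/(4k)$. The separation $\|F-F'\|_\infty$ is thus of order $\alpha^2/k$ in case (a), and at least $\eta/(16k)-C\alpha^2/k$ in cases (b) and (c). The largest of these separations is at least a constant multiple of $\omega_r(\vartheta)/k$. When $r>2$, choice (c) is not needed, since $(p\beta^2)^{r/(2+r)}\le C|\beta|$. This proves the bound for $F$.

\medskip
\noindent{\it The density.} The $L_1$ distance between two densities dominates the sup distance between their cdfs, so the same pairs give the term $\rho\,\omega_r(\vartheta)$. For the other term, keep $\vartheta$ fixed. For $c$ small we have $np^2\ge1$; let $m=\lceil(np^2)^{1/(2s+1)}\rceil$. Take a smooth function $\zeta\not\equiv0$, supported in $(0,1)$, with integral zero, and set
$$
f_\epsilon(y)=f_0(y)+c_2m^{-s}\sum_{l=0}^{m-1}\epsilon_l\,\zeta(m|y|-l),\qquad\epsilon\in\{0,1\}^m .
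$$
For $c_2$ small, these are densities of laws in $\mathcal F$. By (\ref{chi}), changing one coordinate of $\epsilon$ gives $h^2\le Cc_2^2p^2m^{-2s-1}\le1/(4n)$. The $L_1$ distance between two of the $f_\epsilon$ is a constant times $m^{-s-1}$ times their Hamming distance.

Replace any estimator by the nearest $f_\epsilon$, which at most doubles its loss. By Assouad's lemma \cite[Theorem 2.12]{T}, the expected Hamming error is at least $m/4$ for some $\epsilon$. Since this error never exceeds $m$, it is at least $m/8$ with probability at least $1/8$. This gives the lower bound $m^{-s}\asymp(np^2)^{-s/(2s+1)}$ and completes the proof.\hfill$\square$

\end{document}
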